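\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\tth}{\tilde\theta}
\newcommand{\tph}{\tilde\phi}
\newcommand{\V}{\mathcal V}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Distributed Frequency Control with Operational Constraints:
A Short Convergence Proof for Consistent Virtual Angles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Liu, Low, Zhao and Mei proposed a saturated primal-dual controller for
optimal frequency control with network power balance. Their main theorem says
that, if the underlying optimization problem is feasible and the initial state
is admissible, the closed loop converges to an optimal equilibrium. In their
formulation the virtual angle differences are restricted to be consistent, that
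is, to be differences of nodal angles. We give a short proof of this theorem
for arbitrary positive gains. It applies one quadratic inequality twice,
comparing a trajectory first with its own time shift and then with an
equilibrium. It needs no discontinuous Lyapunov function, no analysis of
switching times and no invariance principle. The proof also shows that the
conclusion holds exactly when the virtual angle differences are consistent in
the limit. This is automatic on a tree, and on any connected network if the
virtual angles are updated at the nodes. It can fail if they are updated line
by line on a meshed network, as a periodic solution on a triangle shows.
\end{abstract}

\section{Introduction}

In \cite{PartII}, Wang, Liu, Low, Zhao and Mei designed a distributed
controller with which the areas of a power system share a load disturbance. The
controller is meant to restore the frequency at least cost, to respect capacity
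limits at all times, and to respect line limits in steady state. The main result
of that paper, \cite[Theorem 4]{PartII}, is that the closed loop converges to
an optimal equilibrium. Our purpose is to prove this result more simply.

For standard primal-dual dynamics, convergence follows from the decrease of a
weighted distance to an equilibrium \cite{Feijer,Cherukuri}. The load-side
controller of \cite{Mallada} is analyzed in this way. In \cite{MoLiu},
capacity limits are imposed by projecting the vector field of a reference
signal, in a model without actuator lag. In \cite{PartII} and its companion
\cite{PartI}, however, a saturated command passes through a first-order lag,
and the distance to an equilibrium may increase. Those papers therefore add
Fukushima's gap function \cite{Fukushima} to a small multiple of the squared
distance. With line limits the sum is discontinuous. The argument in
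\cite{PartII}, the only one we know for this closed loop, then differentiates
it for each set of active constraints, examines its jumps, redefines it at the
jumps, and applies the invariance principle for nonpathological functions
\cite{Bacciotti}.

We keep the plain distance and allow it to increase. Its growth is controlled
by one product, the clipped part of the command times the speed of the
actuator, and a short calculation shows that this product is integrable. The
resulting proof has the following features.
\begin{enumerate}
\item \emph{Estimates:} a single inequality between two solutions supplies both
the bound on velocities and the bound on states.
\item \emph{Nonsmoothness:} the discontinuous multiplier field is never
differentiated, so its switching times play no role.
\item \emph{Gains:} all positive gains are covered. The compact form of the
dynamics used in \cite{PartII} takes the gains inside the saturation to be the
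inverse time constants, as in \cite{PartI}.
\item \emph{Scope:} the formulation in \cite[Section III-A]{PartII} restricts
the virtual angle differences to the column space of the transposed incidence
matrix, but the line-by-line update written there need not preserve this
restriction on a meshed network. Without the restriction the theorem is false.
Under the assumptions of \cite{PartII}, we show that its conclusion holds if
and only if the restriction holds in the limit. Thus the proof covers every
trajectory for which the conclusion is true.
\end{enumerate}

The ingredients have precedents. The quadratic inequality is the usual one for
primal-dual dynamics \cite{Feijer,Cherukuri,Mallada}. Comparing a solution with
its time shift is classical for monotone evolution equations \cite{Brezis}; a
discrete-time counterpart for passive systems is in \cite{Kawano}. The
orthogonality between the clipped part of a signal and the derivative of the
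saturated signal is used in the analysis of saturated linear systems
\cite{Dai}. The passage from a cluster point to a limit is Opial's argument
\cite{Opial}, and it also ends the proof in \cite{PartII}. What we add is the
integrability estimate of Lemma~\ref{lem:int}, obtained by combining the first
three, and its use in place of a Lyapunov function.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:main} describes the
controller and states the results. Section~\ref{sec:case} gives the example on
a triangle, and Section~\ref{sec:end} concludes. The proofs are in the
appendices and use no lemma from \cite{PartII} or \cite{PartI}.

\section{Network Model}
\label{sec:model}

We follow the notation of \cite{PartII}. The network is a connected directed
graph with nodes $N=\{0,\dots,n\}$ and a set $E$ of $m$ lines. Its incidence
matrix $C$ is defined by $(C^Tx)_{ij}=x_i-x_j$ for $(i,j)\in E$. The angle
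differences $\tth=C^T\theta$, frequency deviations $\omega$, generations $P^g$
and controllable loads $P^l$ obey
\begin{align*}
\dot{\tth}&=C^T\omega,\\
M\dot\omega&=P^g-P^l-p-D\omega-CB\tth,\\
T^g\dot P^g&=-P^g+u^g-R^{-1}\omega,\\
T^l\dot P^l&=-P^l+u^l.
\end{align*}
Here $p$ is a constant load disturbance, $u^g$ and $u^l$ are the commands, and
$M,D,B,R,T^g,T^l$ are positive diagonal matrices. To treat generators and loads
together, put
\[
P:=(P^g,P^l),\quad T:=\diag(T^g,T^l),\quad J:=[\,I\ \ {-I}\,],
\]
so that $JP=P^g-P^l$. The capacity limits define a box
$X:=\{P:\underline P\le P\le\overline P\}$, and the line limits are
$\underline\theta\le\tth\le\overline\theta$. All limits are finite.

\begin{itemize}
\item[\textbf{A1:}] $\underline P<0<\overline P$,
$\underline\theta\le0\le\overline\theta$, and nodal angles are measured from
node $0$.
\end{itemize}

Let $\V\subseteq\mathbb R^m$ be the column space of $C^T$. We call its elements
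\emph{consistent}. On a tree, $\V=\mathbb R^m$. On any network,
\begin{equation}
CB:\V\to\operatorname{range}C\quad\text{is a bijection.}
\label{eq:bij}
\end{equation}
Indeed, the two spaces have the same dimension, and if $y=C^Tx$ and $CBy=0$,
then $y^TBy=x^TCBy=0$, so $y=0$.

\section{Convergence in the Network Power Balance Case}
\label{sec:main}

\subsection{Control goals}

Let $\tph\in\mathbb R^m$ be the vector of virtual angle differences, and write
\[
z:=JP-p-CB\tph .
\]
Let $A$ be the positive diagonal matrix of cost coefficients. The problem posed
in \cite{PartII} is
\begin{align*}
\text{NBO:}\quad\min\ \ &\tfrac12\big(P^TAP+\omega^TD\omega+z^Tz\big)\\
\text{over}\ \ &\tth\in\V,\ \ \tph\in\V,\ \ \omega,\ \ P\in X\\
\text{s.t.}\ \ &JP-p=D\omega+CB\tth,\\
&z=0,\qquad \underline\theta\le\tph\le\overline\theta .
\end{align*}
It is written there with nodal angles $\theta$ and $\phi$, which correspond
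one-to-one to $\tth,\tph\in\V$ under A1. It also lists the commands as
variables, subject to $(u^g,u^l)=P$. We omit these equations, since they hold
at every equilibrium with $\omega=0$.

\begin{itemize}
\item[\textbf{A2:}] NBO has a feasible point.
\end{itemize}

\subsection{Distributed controller}

The controller of \cite{PartII} has internal states $\lambda,\eta^+,\eta^-,\tph$.
It applies the commands $(u^g,u^l)=\hat u+(R^{-1}\omega,0)$, where
\[
\hat u:=[P-\Gamma g]_{\underline P}^{\overline P},\qquad
g:=AP+J^T(\omega+z+\lambda),
\]
and the bracket clips each coordinate to its capacity interval. The closed loop
is
\begin{subequations}
\label{eq:cl}
\begin{align}
\dot{\tth}&=C^T\omega,\label{eq:th}\\
M\dot\omega&=JP-p-D\omega-CB\tth,\label{eq:om}\\
T\dot P&=\hat u-P,\label{eq:P}\\
\dot\lambda&=\Gamma^\lambda z,\label{eq:la}\\
\dot{\tph}&=\Gamma^{\tph}\big(BC^T(\lambda+z)+\eta^--\eta^+\big),\label{eq:ph}\\
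\dot\eta^+&=\Gamma^\eta[\tph-\overline\theta]^+_{\eta^+},\label{eq:ep}\\
\dot\eta^-&=\Gamma^\eta[\underline\theta-\tph]^+_{\eta^-}.\label{eq:em}
\end{align}
\end{subequations}
The gains $\Gamma,\Gamma^\lambda,\Gamma^{\tph},\Gamma^\eta$ are positive
diagonal matrices. Coordinatewise, $[x]^+_a$ equals $x$ if $a>0$ or $x>0$, and
equals $0$ otherwise. The state is
$w:=(\tth,\omega,P,\lambda,\tph,\eta^+,\eta^-)$, and the admissible states form
the closed set
\[
S:=\{w:\ \tth\in\V,\ P\in X,\ \eta^+\ge0,\ \eta^-\ge0\}.
\]
\begin{itemize}
\item[\textbf{A3:}] $w(0)\in S$.
\end{itemize}
The condition on $P(0)$ is assumption A3 of \cite{PartII}. The conditions on
$\tth(0)$ and $\eta^\pm(0)$ are built into the model there.

A \emph{solution} is a locally absolutely continuous curve in $S$, defined for
$t\ge0$, that satisfies \eqref{eq:cl} almost everywhere. As in \cite{PartII},
existence comes from \cite{Dupuis}: the projection of a globally Lipschitz
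vector field onto a convex polyhedron has a unique solution for all $t\ge0$
from each point of the polyhedron. Here the polyhedron is $\{\eta^\pm\ge0\}$.
Under A3 this solution stays in $S$, because $\dot{\tth}\in\V$ and because, by
\eqref{eq:P}, $P_i(t)$ is a weighted average of $P_i(0)$ and past values of
$\hat u_i$. The right-hand side of \eqref{eq:cl} is bounded on bounded sets.
Hence solutions are locally Lipschitz in $t$, and bounded solutions are
Lipschitz.

\subsection{Optimality of equilibrium points}

An \emph{equilibrium} is a point of $S$ at which the right-hand side of
\eqref{eq:cl} vanishes. It is \emph{optimal} if its components
$(\tth,\tph,\omega,P)$ solve NBO.

\begin{lemma}
\label{lem:eq}
Suppose A1 and A2 hold. Then an equilibrium exists. Every equilibrium $w^*$ has
$\omega^*=0$ and $z^*=0$, and it is optimal if and only if $\tph^*\in\V$.
\end{lemma}

Appendix~\ref{app:A} derives this from the KKT conditions.

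\subsection{Asymptotic behavior}

\begin{theorem}
\label{thm:main}
Suppose A1--A3 hold, and let $w(t)$ be the solution of \eqref{eq:cl}.
\begin{enumerate}
\item $w(t)$ is bounded, and $(\tth(t),\omega(t),P(t))\to(\tth^*,0,P^*)$, where
$w^*$ is any equilibrium.
\item $w(t)$ converges to an equilibrium if and only if $\tph(t)$ converges.
\item $w(t)$ converges to an optimal equilibrium if and only if
$\dist(\tph(t),\V)\to0$.
\end{enumerate}
In particular, if $\tph(t)\in\V$ for all $t$, as \cite{PartII} stipulates and
as is automatic on a tree, then $w(t)$ is bounded and converges to an optimal
equilibrium.
\end{theorem}

The last sentence is \cite[Theorem 4]{PartII}. On a meshed network one can
enforce the restriction $\tph=C^T\phi$ by updating the nodal angles $\phi$
themselves, as is done in \cite{Mallada}:
\begin{equation}
\dot\phi=\Gamma^\phi C\big(BC^T(\lambda+z)+\eta^--\eta^+\big),\quad
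\tph=C^T\phi,
\label{eq:nodal}
\end{equation}
with $\Gamma^\phi$ positive diagonal. In this update a node uses only values
from its neighbors and its incident lines.

\begin{theorem}
\label{thm:nodal}
Suppose A1--A3 hold, and replace \eqref{eq:ph} by \eqref{eq:nodal}. Then, on
every connected network, $w(t)$ is bounded and converges to an optimal
equilibrium.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:B}.

\begin{remark}[Relation to the gap function]
The proof is built on the products $q_i=\nu_i\dot P_i$, where
$\gamma_i\nu_i$ is the amount clipped from the $i$th command and
$\gamma_i:=\Gamma_{ii}$. The corresponding term of the gap function is
\[
g_i(P_i-\hat u_i)-\frac{(\hat u_i-P_i)^2}{2\gamma_i}
=T_iq_i+\frac{(T_i\dot P_i)^2}{2\gamma_i}.
\]
So the Lyapunov function of \cite{PartII} consists, up to weights, of the
$q_i$, the squared velocity and the squared distance. The squared velocity is
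the part that jumps. We never form it, because the time shift gives the needed
estimate directly in integrated form.
\end{remark}

\section{Case Study}
\label{sec:case}

This example shows that, with the update \eqref{eq:ph}, A1--A3 alone imply
neither convergence nor optimality, even if $\tph(0)\in\V$.

\subsection{System configuration}

Take the triangle with lines $(0,1),(1,2),(0,2)$, in this order. Let
$A,B,D,M,R,T$ and all gains be identity matrices. Put
\[
a:=(1,0,-1),\qquad c:=(1,1,-1),\qquad \mathbf 1:=(1,1,1).
\]
Then
\[
C^Ta=(1,1,2),\quad CC^Ta=3a,\quad C\mathbf 1=2a,\quad Cc=0.
\]
Let $p=-4a$ and $\overline\theta=-\underline\theta=\mathbf 1$, and let every
capacity interval be $[-3,3]$. A1 holds. So does A2, since $P^g=-2a$, $P^l=2a$
is feasible with all angles and frequencies zero.

\subsection{A periodic solution}

Define
\begin{align*}
&P^g=-a,\quad P^l=\lambda=a,\quad \omega=0,\quad \eta^-=0,\\
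&\tth=\tfrac23C^Ta=\big(\tfrac23,\tfrac23,\tfrac43\big),\\
&\tph(t)=\mathbf 1-\tfrac13c\cos t,\qquad
\eta^+(t)=C^Ta-\tfrac13c\sin t .
\end{align*}
We have $JP-p=2a=C\tth=C\tph(t)$. Hence $z=0$ and $g=0$, and
\eqref{eq:th}--\eqref{eq:la} hold. Moreover $\eta^+(t)>0$,
$\tph(t)>\underline\theta$, and
\[
\dot{\tph}=\tfrac13c\sin t=C^T\lambda-\eta^+,\quad
\dot\eta^+=-\tfrac13c\cos t=\tph-\overline\theta,
\]
which gives \eqref{eq:ph}--\eqref{eq:em}. This solution satisfies A3 and starts
with $\tph(0)=\tth\in\V$, yet it does not converge. It also exceeds the limit
of line $(0,2)$ by one third. By Theorem~\ref{thm:main}(1), every solution of
this system has the same limiting overload.

The example conflicts with one step in \cite[Appendix B]{PartII}. To deduce
$\dot{\tph}=0$ on the invariant set, that step identifies the gradient of the
Lagrangian at the equilibrium multipliers with its gradient at the current
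multipliers. Here the first gradient with respect to $\tph$ is zero, while the
second is $-\frac13c\sin t$.

\section{Concluding Remarks}
\label{sec:end}

For a feasible problem, an admissible initial state and consistent virtual
angle differences, the convergence theorem of \cite{PartII} follows from one
quadratic inequality and the integrability of one product. Without consistency,
the frequency is still restored and the physical state still converges, but the
controller may oscillate and a line may remain overloaded. On meshed networks
the nodal update \eqref{eq:nodal} removes both problems.

\appendices

\section{Proof of Lemma~\ref{lem:eq}}
\label{app:A}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

At an equilibrium, $C^T\omega=0$ and $z=0$, so \eqref{eq:om} gives
$D\omega=CB(\tph-\tth)$. Multiplying by $\omega^T$ yields $\omega=0$. Thus
$w\in S$ is an equilibrium exactly when $\omega=0$, $CB\tth=CB\tph$, and
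\begin{equation}
\begin{gathered}
z=0,\qquad P=[P-\Gamma(AP+J^T\lambda)]_{\underline P}^{\overline P},\\
BC^T\lambda+\eta^--\eta^+=0,\\
[\tph-\overline\theta]^+_{\eta^+}=[\underline\theta-\tph]^+_{\eta^-}=0.
\end{gathered}
\label{eq:kkt}
\end{equation}
These are the KKT conditions of the problem
\begin{equation}
\min_{P\in X,\ \tph\in\mathbb R^m}\tfrac12P^TAP\quad\text{s.t.}\quad
z=0,\ \ \underline\theta\le\tph\le\overline\theta,
\label{eq:rp}
\end{equation}
with multipliers $\lambda$ and $\eta^\pm\ge0$. The last line of \eqref{eq:kkt}
expresses the line limits and complementary slackness. For a convex quadratic
program with linear constraints, a point is a minimizer if and only if it
satisfies the KKT conditions with some multipliers
\cite[Section 28]{Rockafellar}.

The feasible set of \eqref{eq:rp} is compact, and it is nonempty by A2. So
\eqref{eq:kkt} has a solution. Taking $\omega=0$ and choosing $\tth\in\V$ by
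\eqref{eq:bij} gives an equilibrium.

Every feasible point of NBO gives a feasible point of \eqref{eq:rp} whose cost
is no larger. An equilibrium with $\tph^*\in\V$ is feasible for NBO and attains
the minimum of \eqref{eq:rp}, so it is optimal. An equilibrium with
$\tph^*\notin\V$ is not feasible for NBO. \hfill$\square$

\section{Proofs of Theorem~\ref{thm:main} and Theorem~\ref{thm:nodal}}
\label{app:B}
\setcounter{equation}{0}
\setcounter{theorem}{0}
\renewcommand{\theequation}{B.\arabic{equation}}
\renewcommand{\thetheorem}{B.\arabic{theorem}}

Let $\nu:=\Gamma^{-1}(P-\Gamma g-\hat u)$ be the clipped part of the command,
divided by the gain. Both $\hat u$ and $\nu$ are Lipschitz functions of $w$.
Equation \eqref{eq:P} becomes
\begin{equation}
\Gamma^{-1}T\dot P=-g-\nu .
\label{eq:Pnu}
\end{equation}
Since $\nu_i>0$ forces $\hat u_i=\overline P_i$ and $\nu_i<0$ forces
$\hat u_i=\underline P_i$,
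\begin{equation}
\nu_i\,y\le\nu_i\,\hat u_i\qquad
\text{for all }y\in[\underline P_i,\overline P_i].
\label{eq:normal}
\end{equation}
We use the weighted norm
\begin{align*}
\|w\|^2:={}&\tth^TB\tth+\omega^TM\omega+P^T\Gamma^{-1}TP
+\lambda^T(\Gamma^\lambda)^{-1}\lambda\\
&+\tph^T(\Gamma^{\tph})^{-1}\tph
+\textstyle\sum_\pm(\eta^\pm)^T(\Gamma^\eta)^{-1}\eta^\pm .
\end{align*}

\begin{lemma}
\label{lem:two}
Let $\Delta$ denote the difference between the values of a quantity along two
solutions. Then, almost everywhere,
\[
\frac{d}{dt}\frac{\|\Delta w\|^2}{2}\le-Q-\Delta\nu^T\Delta P,
\]
where $Q:=\Delta P^TA\Delta P+\Delta\omega^TD\Delta\omega+\Delta z^T\Delta z$.
\end{lemma}

\begin{proof}
For scalars $a,b\ge0$ we have $(a-b)[x]^+_a\le(a-b)x$, because the two sides
can differ only if $a=0$ and $x<0$. Adding the same inequality with the roles
of $a$ and $b$ exchanged gives
\[
(a-b)\big([x]^+_a-[y]^+_b\big)\le(a-b)(x-y).
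\]
Hence, by \eqref{eq:cl} and \eqref{eq:Pnu}, the blocks of $w$ contribute at
most the following amounts to the derivative:
\begin{align*}
\tth:\ \ &\Delta\omega^TCB\Delta\tth,\\
\omega:\ \ &\Delta\omega^T(J\Delta P-D\Delta\omega-CB\Delta\tth),\\
P:\ \ &-\Delta P^T(A\Delta P+\Delta\nu)
 -(\Delta\omega+\Delta z+\Delta\lambda)^TJ\Delta P,\\
\lambda:\ \ &\Delta\lambda^T\Delta z,\\
\tph:\ \ &(\Delta\lambda+\Delta z)^TCB\Delta\tph
 +(\Delta\eta^--\Delta\eta^+)^T\Delta\tph,\\
\eta^\pm:\ \ &(\Delta\eta^+-\Delta\eta^-)^T\Delta\tph .
\end{align*}
Add these and use $J\Delta P-CB\Delta\tph=\Delta z$.
\end{proof}

\begin{lemma}
\label{lem:int}
Along every solution, each $q_i:=\nu_i\dot P_i$ is nonnegative and integrable
on $[0,\infty)$.
\end{lemma}

\begin{proof}
The functions $\nu$, $\hat u$, $P$ and $\dot P=T^{-1}(\hat u-P)$ are locally
Lipschitz in $t$. Taking $y=P_i$ in \eqref{eq:normal} gives $q_i\ge0$. Also by
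\eqref{eq:normal}, the function $s\mapsto\nu_i(t)\hat u_i(s)$ has a maximum at
$s=t$, so $\nu_i\dot{\hat u}_i=0$ almost everywhere. Therefore, almost
everywhere,
\begin{equation}
\dot q_i=\dot\nu_i\dot P_i+\frac{\nu_i(\dot{\hat u}_i-\dot P_i)}{T_i}
=\dot\nu_i\dot P_i-\frac{q_i}{T_i}.
\label{eq:q}
\end{equation}
Now apply Lemma~\ref{lem:two} to the solutions $w(t+h)$ and $w(t)$, with
$0<h\le1$. Integrating over $[0,\tau]$ and dropping nonnegative terms gives
\[
\int_0^\tau\Delta\nu^T\Delta P\,dt\le\tfrac12\|w(h)-w(0)\|^2\le\kappa h^2,
\]
where $\kappa$ depends only on the Lipschitz constant of $w$ on $[0,1]$. Divide
by $h^2$ and let $h\to0$. The difference quotients are bounded on $[0,\tau]$,
so dominated convergence gives $\int_0^\tau\dot\nu^T\dot P\,dt\le\kappa$.
Integrating \eqref{eq:q} and using $q_i(\tau)\ge0$, we obtain
\[
\sum_i\frac1{T_i}\int_0^\tau q_i\,dt\le\kappa+\sum_iq_i(0)
\quad\text{for all }\tau.\qedhere
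\]
\end{proof}

We also use Barbalat's lemma \cite[Lemma 8.2]{Khalil}: if $f$ is uniformly
continuous on $[0,\infty)$ and $\int_0^tf$ has a finite limit, then
$f(t)\to0$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
1) Let $w^*$ be any equilibrium; one exists by Lemma~\ref{lem:eq}. Since
$\hat u^*=P^*$, two applications of \eqref{eq:normal} give
\begin{align*}
-(\nu-\nu^*)^T(P-P^*)&=\nu^T(P^*-P)+\nu^{*T}(P-P^*)\\
&\le\nu^T(\hat u-P)=\textstyle\sum_iT_iq_i=:e .
\end{align*}
By Lemma~\ref{lem:int}, $e$ is nonnegative and integrable. By
Lemma~\ref{lem:two}, applied to $w(t)$ and the constant solution $w^*$,
\[
\frac{d}{dt}\Big(\tfrac12\|w(t)-w^*\|^2+\int_t^\infty e\,ds\Big)\le-Q\le0 .
\]
The expression in parentheses is nonnegative. Hence $Q$ is integrable, and
\begin{equation}
\lim_{t\to\infty}\|w(t)-w^*\|\ \text{ exists for every equilibrium }w^*.
\label{eq:fejer}
\end{equation}
This limit is finite, so $w$ is bounded and therefore Lipschitz. Barbalat's
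lemma gives $Q\to0$, that is,
\[
P\to P^*,\qquad\omega\to0,\qquad z\to0 .
\]
The derivatives $\dot\omega$, $\dot P$ and $\dot{\tph}$ are Lipschitz functions
of $w$, hence of $t$. A second use of Barbalat's lemma gives $\dot\omega\to0$
and $\dot P\to0$. Then \eqref{eq:om} shows that
$CB\tth\to JP^*-p=CB\tth^*$, and $\tth\to\tth^*$ by \eqref{eq:bij}.

2) Necessity is clear. Suppose $\tph(t)$ converges. Then $\dot{\tph}\to0$ by
Barbalat's lemma. Let $w^\circ\in S$ be a cluster point of $w(t)$ as
$t\to\infty$. The right-hand sides of \eqref{eq:th}--\eqref{eq:ph} are
continuous in $w$ and tend to zero along the solution, so they vanish at
$w^\circ$.

Each coordinate of \eqref{eq:ep} and \eqref{eq:em} has the form
$\dot\eta=\gamma[r]^+_\eta$, where $r(t)$ converges to some $r^\circ$. We
cannot have $r^\circ>0$, since $\eta$ is bounded. If $r^\circ<0$, then $\eta$
reaches $0$ in finite time and eventually stays there, so $\eta^\circ=0$. In
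this case, and also when $r^\circ=0$, we have $[r^\circ]^+_{\eta^\circ}=0$.

Thus $w^\circ$ is an equilibrium. For $w^*=w^\circ$ the limit in
\eqref{eq:fejer} is zero along a sequence of times, so $w(t)\to w^\circ$.

3) Necessity follows from Lemma~\ref{lem:eq}. Suppose
$\dist(\tph(t),\V)\to0$. By part 1), $CB\tph=JP-p-z\to CB\tth^*$. Every
cluster point of the bounded curve $\tph(t)$ lies in $\V$, and so equals
$\tth^*$ by \eqref{eq:bij}. Hence $\tph(t)\to\tth^*\in\V$. By part 2), $w(t)$
converges to an equilibrium, and this equilibrium is optimal by
Lemma~\ref{lem:eq}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nodal}]
Under \eqref{eq:nodal}, $\tph$ stays in $\V$ and satisfies \eqref{eq:ph} with
$\Gamma^{\tph}$ replaced by $K:=C^T\Gamma^\phi C$. This matrix is symmetric and
positive semidefinite, with range $\V$ and kernel $\V^\perp$. Add the condition
$\tph\in\V$ to the definition of $S$ and to problem \eqref{eq:rp}, which
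remains feasible by A2. The invertibility of $\Gamma^{\tph}$ was used in only
two places.

First, the second line of \eqref{eq:kkt} now reads
$BC^T\lambda+\eta^--\eta^+\in\V^\perp$. This is the stationarity condition for
$\tph\in\V$, so Lemma~\ref{lem:eq} still holds.

Second, in the norm, replace $(\Gamma^{\tph})^{-1}$ by the pseudoinverse
$K^\dagger$. It is positive definite on $\V$, and
$\Delta\tph^TK^\dagger K=\Delta\tph^T$ for $\Delta\tph\in\V$. So the
contribution of $\tph$ in Lemma~\ref{lem:two} is unchanged.

Lemma~\ref{lem:int} and the proof of Theorem~\ref{thm:main} now apply as
written, and the condition in part 3) holds because $\tph(t)\in\V$.
\end{proof}

\end{document}
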